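# A Tight Semaphore–ALU Tradeoff for Exact Synchronization of Long Loop Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

On a multi-engine accelerator, an instruction waits until a semaphore reaches a threshold. Inside a loop the thresholds change, and computing them takes ALU operations. The barrier-free allocations of Sung et al. emit three or more operations per wait before optimization. We determine how low this cost can go.

We study *exact* allocations, which block an instruction precisely while its dependency is unsatisfied, for one dynamically bounded loop with a long straight-line body. With $E\ge2$ engines, $s\ge2$ semaphores per engine, constant increments, unlimited registers, and unrolling by at most $u\le s$, the optimal worst-case number of ALU operations per dependency is
$$\Theta\Big(\operatorname{median}\Big\{\frac1s,\ \frac{E}{e\,s\ln s},\ \frac1u\Big\}\Big).$$
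The formula is asymptotically exact, including the constant $e$, when the ratio of the second term to each of the others tends to $0$ or $\infty$. The lower bound holds for every ALU whose operations write one register each.

With $R$ registers per engine, no amount of unrolling gets below $\Omega(\min\{1,E/(s\ln 2R)\})$, while one register per pair of engines attains $\min\{1,E/s\}$. Without unrolling, minimizing the cost of a given kernel is NP-hard for three engines and two semaphores.

## 1 Introduction

AI accelerators such as AWS Trainium run several instruction streams at once, one per engine. The engines coordinate through *semaphores*. A producer increments a semaphore when it retires, and a consumer compares it with a threshold before it issues. In a loop whose trip count is unknown, that threshold has to be computed in a register.

Sung, Shyamsunder, Zhang, Kroening, and Choi [1] showed how to compute thresholds that release every consumer at exactly the right moment. Their per-instruction allocation takes three ALU operations per wait, their per-loop allocation takes five, and standard compiler passes remove some of these. The remaining work matters. Where a human expert beats their algorithm, they trace the gap to this arithmetic. On one kernel the expert spends extra semaphores and shares threshold registers among waits. They give no lower bound, which leaves open how much such choices can save.

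We answer this question for long loop bodies. An operation produces one value, and one value can serve at most one essential wait per semaphore. With $s$ semaphores on a producer engine, the best one could hope for is thus $s$ waits per operation. The obstacle is that each producer instruction updates a single semaphore, and this choice must suit all the engines that wait for it.

Without unrolling, the worst case has three ranges:

| Semaphores per engine | Waits served per ALU operation |
|---|---|
| $s\ln s\ll E$ | $1+o(1)$ |
| $\ln s\ll E\ll s\ln s$ | $(e+o(1))\,s\ln s/E$ |
| $s\ge 2^E-1$ | $s$ |

In the middle range, unrolling brings no first-order gain until the unroll factor has order $s\ln s/E$. The hard kernels there are those in which each producer instruction feeds about $\ln s$ engines.

We make the following contributions:

- A characterization of ALU cost by a packing problem on words (§4).
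- Allocations that share threshold registers across semaphores (§5).
- A matching worst-case lower bound for exact allocations of a single loop (§6).
- Lower bounds for limited registers and for arbitrary semaphore updates, and an NP-hardness proof (§7).

## 2 Motivating Example

Engine 0 runs $p_1,p_2,p_3,p_4$ in a loop. In each iteration $t$, Engine 1 waits for $p_1$ and later for $p_3$. Engine 2 waits for $p_2$ and later for $p_4$. Here are three exact allocations, with semaphores $X$ and $Y$.

| Updates | Engine 1 waits for | Engine 2 waits for | Operations per iteration |
|---|---|---|---|
| all on $X$ | $X\ge4t-3$, $X\ge4t-1$ | $X\ge4t-2$, $X\ge4t$ | 4 |
| $p_1,p_3$ on $X$; $p_2,p_4$ on $Y$ | $X\ge2t-1$, $X\ge2t$ | $Y\ge2t-1$, $Y\ge2t$ | 4 |
| $p_1,p_2$ on $X$; $p_3,p_4$ on $Y$ | $X\ge2t-1$, $Y\ge2t-1$ | $X\ge2t$, $Y\ge2t$ | 2 |

The first row is the per-loop allocation of [1], optimized as far as possible. The second gives each consumer its own semaphore and saves nothing. In the third, both semaphores serve the consumers in the same order, so each consumer uses one value twice. An allocation is cheap when it splits the producer's stream into subsequences that look alike.

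## 3 Background

### 3.1 Kernels and Dependencies

We use the execution model of [1], restricted to one loop. A *kernel* has $E$ engines, each with a straight-line loop body of datapath instructions. The trip count is known only at run time and may be arbitrarily large. Each engine issues and retires in program order. Delays are arbitrary, and any number of instructions may be in flight.

A *dependency* $(p,c,k)$ has a producer $p$, a consumer $c$, and an offset $k\ge0$. In iteration $t\ge1$ it is *satisfied* if $p$ has retired at least $t-k$ times. Each instruction is the consumer of at most one dependency. We write $W$ for the number of dependencies.

### 3.2 Allocations and Their Cost

An *allocation* first unrolls the body into one or more copies, with an exit test after each. It may then give each datapath instruction:

- one *wait* $\mathit{sem}\ge x$, where $x$ is an immediate or a fixed register;
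- one *update* $\mathit{sem}\mathrel{+}=d$, applied at retirement, where $d\ge1$ is a constant.

Semaphores start at zero, and the instructions of one engine update at most $s$ of them. The only instructions an allocation may insert are *regOps*, before the loop or in its body. A regOp writes one register with an arbitrary function of the allocation's registers on that engine. Registers and semaphores hold unbounded integers.

An allocation is *exact* if, whenever a datapath instruction is next to issue, its wait passes if and only if its dependency is satisfied. An absent wait passes, and an absent dependency is satisfied. This is the guarantee established in [1].

The *rate* of an allocation is the number of regOps in the unrolled body, over all engines, divided by $W$ and by the number of copies. Initialization and loop control are not charged. We study
$$\alpha(E,s,u)=\limsup_{W\to\infty}\ \sup_{\text{kernels}}\ \min_{\text{allocations}}\ \text{rate},$$
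where the kernels have $E$ engines and $W$ dependencies, and the allocations are exact and use at most $u$ copies.

## 4 Characterizing ALU Cost

### 4.1 Words and Layouts

A *word* over $[q]=\{1,\dots,q\}$ is a sequence $w=T_1\cdots T_N$ of nonempty subsets of $[q]$. The letter $T_i$ will be the set of engines that wait for the $i$-th producer. Write $\|w\|=\sum_i|T_i|$, and write $w^u$ for $u$ consecutive copies of $w$.

An *$s$-lane layout* of $w$ has a *tape* of $C$ positions, each labeled by an element of $[q]$. It gives each letter $i$ one of $s$ *lanes* and an interval $J_i$ of positions, such that:

1. every element of $T_i$ labels some position of $J_i$;
2. if $i<i'$ share a lane, then $J_i$ lies entirely to the left of $J_{i'}$.

Lanes will be semaphores, and positions will be regOps. Let $\tau_s(w)$ be the least possible length $C$. Layouts can be concatenated, so $\tau_s$ is subadditive. Each position lies in at most $s$ intervals, so
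$$\|w\|\le\sum_i|J_i|\le sC.\tag{1}$$

The *hull* of a lane is the shortest interval that contains all its $J_i$. The *span* of a layout is the total length of its hulls. If $w$ is cut into consecutive pieces, the layout restricts to a layout of each piece. On any one lane the pieces have disjoint hulls, so their spans sum to at most $sC$.

The *broadcast kernel* $B(w)$ has $q+1$ engines. Engine 0 runs $p_1,\dots,p_N$. Engine $j\in[q]$ runs an instruction $c_{i,j}$ for each $i$ with $j\in T_i$, in increasing order of $i$. The dependencies are $(p_i,c_{i,j},0)$, so $W=\|w\|$. These kernels belong to the allocatable class of [1].

### 4.2 From Layouts to Allocations

**Lemma 1.** *For every kernel there are words $w_1,\dots,w_E$ over $[E]$, with $\sum_h\|w_h\|\le W$, such that for all $s$ and $u$ the kernel has an exact allocation with $u$ copies and at most $\sum_h\tau_s(w_h^u)$ regOps in its body. For $B(w)$, the only nonempty word is $w$.*

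*Proof.* We first drop implied waits. Fix a producer engine $h$ and a consumer engine $j$, possibly equal, and imagine the loop running over all $t\in\mathbb Z$. The *target* of the instance of $(p,c,k)$ in iteration $t$ is the instance of $p$ in iteration $t-k$. Drop an instance if an earlier instance of a dependency from $h$ to $j$ has the same or a later target. This rule does not depend on $t$.

Consider a dropped instance whose target lies in an iteration $\ge1$. The earliest instance with the same or a later target is not dropped. It also lies in an iteration $\ge1$, because offsets are nonnegative. It issues first, so by in-order retirement the dropped dependency is already satisfied when it is reached.

The remaining instances from $h$ to $j$ have strictly increasing targets. Let $p_1,\dots,p_N$ be the instructions of $h$ that still have consumers, let $T_i$ be the set of engines that wait for $p_i$, and put $w_h=T_1\cdots T_N$. Unrolling preserves instances and targets, so it turns $w_h$ into $w_h^u$. An early exit only truncates the streams. We may therefore assume $u=1$.

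Take a layout of $w_h$ of length $C$, and give each lane its own semaphore. Let $a_i=\max J_i$, except that $a_i=C$ for the last letter of a lane. Let $a_i^-$ be the corresponding value for the previous letter on that lane, or $0$ if there is none. Instruction $p_i$ adds $a_i-a_i^-$ to its lane's semaphore. For every integer $t$ and every $x$ with $a_i^-<x\le a_i$,
$$\mathit{sem}\ge(t-1)C+x\iff p_i\text{ has retired at least }t\text{ times}.\tag{2}$$

For each position $x$, give the engine that labels it a register $\theta_x$. The consumer of $p_i$ on engine $j$ compares $p_i$'s semaphore with $\theta_x$, for some $x\in J_i$ labeled $j$.

Let $(p,c,k)$ be the remaining dependency from $h$ to $j$ whose producer comes first in the body. Initialize each of $j$'s registers to $\theta_x=x-(k+1)C$, and add $C$ to all of them just before $c$. After $n\ge0$ rounds of additions, $\theta_x=(n-k-1)C+x$. Since targets increase, every wait of $j$ on $h$ before the next round has its target in iteration $n-k$. By (2), all these waits are exact. Each position costs at most one regOp. ∎

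### 4.3 From Allocations to Layouts

**Lemma 2.** *An exact allocation of $B(w)$ with $u$ copies and $C$ regOps in its body yields an $s$-lane layout of $w^u$ of length at most $C$. Its positions are regOps, labeled by their engines, and $J_i$ contains the regOp that supplies the threshold of each $c_{i,j}$.*

*Proof.* The unrolled kernel is $B(w^u)$, so assume $u=1$. Register values do not depend on how the engines interleave. We use runs in which no consumer retires, so that only Engine 0 changes semaphores.

Fix $i$, an engine $j\in T_i$, and an iteration $t$. By exactness, we can reach a state where the $t$-th instance of $p_i$ is next to retire and the $t$-th instance of $c_{i,j}$ is next to issue. The wait must fail before this retirement and pass after it. Hence $c_{i,j}$ waits on the semaphore that $p_i$ updates. This semaphore is the lane of $i$.

Let $a_i^-$ and $a_i$ be its values just before and just after the first retirement of $p_i$. Let $P_i$ be its total increase in one iteration. The threshold $\theta$ of $c_{i,j}$ in iteration $t$ satisfies
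$$(t-1)P_i+a_i^-<\theta\le(t-1)P_i+a_i.\tag{3}$$
So $\theta$ varies with $t$, and it must come from a register that the body writes. The regOp that *supplies* the wait is the last write to that register before the wait, in the cyclic order of the body.

Suppose a regOp $\rho$ supplies $c_{i,j}$, and let $v_t$ be the value it writes in iteration $t$. This value is the threshold in iteration $t$ or $t+1$, so $v_t/t\to P_i$. All waits supplied by $\rho$ therefore have the same period $P$. Let $x_\rho\in(0,1]$ be congruent to $v_1/P$ modulo 1. By (3),
$$x_\rho\in I_i:=(a_i^-/P_i,\ a_i/P_i]$$
for every $c_{i,j}$ that $\rho$ supplies.

On each lane the intervals $I_i$ are disjoint and increasing. Sort the supplying regOps by $x_\rho$, breaking ties arbitrarily, and let $J_i$ consist of those with $x_\rho\in I_i$. ∎

The minimum number of regOps for $B(w)$ with $u$ copies is thus exactly $\tau_s(w^u)$.

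## 5 The Allocation Algorithm

By Lemma 1, it is enough to construct short layouts.

### 5.1 Per-Copy and Round-Robin Allocation

**Lemma 3.** *If $u\le s$, then $\alpha(E,s,u)\le1/u$. Without unrolling, every kernel has an exact allocation with at most $\min\{W,\ EW/s+E^2\}$ regOps in its body and one register per ordered pair of engines.*

*Proof.* For the first claim, write $T_1,\dots,T_N$ on the tape and give each copy of the word its own lane. This shows $\tau_s(w^u)\le\|w\|$.

For the second, cut the word into groups of $s$ consecutive letters, the last possibly shorter. Write the union of each group on the tape, and put its letters on different lanes. The length is at most $\min\{\|w\|,E\lceil N/s\rceil\}$, and we sum this over the $E$ words. Each consumer engine uses its positions from left to right. One register per producer engine therefore suffices, with a constant added before the first use of each position. ∎

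### 5.2 Rotating Allocation

Round-robin wastes work when consecutive producers have different consumers. To do better, we enlarge each letter to one of $s$ *containers* and stagger the lanes so that letters with the same container share positions. The next lemma is a weighted form of Theorem 2 of Axenovich, Person, and Puzynina [2], and its proof adapts theirs.

**Lemma 4.** *Let $U_0,\dots,U_{s-1}\subseteq[q]$. Suppose each letter has a class $\kappa(i)$ with $T_i\subseteq U_{\kappa(i)}$. Then*
$$\tau_s(w)\le\frac1s\sum_i|U_{\kappa(i)}|+o(N),$$
*where the error is uniform for fixed $q$ and $s$.*

*Proof.* Fix a multiple $g\ge2$ of $s$ and an integer $H\ge1$. At a cost of at most $qg^H$ positions, assume that $g^H$ divides $N$.

For $0\le\nu\le H$, cut the word into pieces of length $g^\nu$. Let $f_\nu(i)\in\mathbb R^s$ be the vector of class frequencies in the piece that contains $i$. With $i$ uniform, $f_{\nu+1}$ is a conditional expectation of $f_\nu$, so
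$$\sum_{\nu<H}\mathbb E|f_\nu-f_{\nu+1}|^2=\mathbb E|f_0|^2-\mathbb E|f_H|^2\le1.$$
Choose a $\nu$ whose term is at most $1/H$. Call the pieces of length $\ell=g^\nu$ *segments*, and those of length $g\ell$ *frames*.

Consider one frame. Let $V$ be the mean of $|f_\nu-f_{\nu+1}|^2$ on it. Let $N_a$ be its number of letters of class $a$, and let $n_a$ be the largest number of them in one segment. Then
$$n_a\le N_a/g+\ell\sqrt{gV}.$$

The frame's tape has slots $0,\dots,g+s-1$. A slot whose index is $a$ modulo $s$ holds $n_a$ consecutive listings of $U_a$. In segment $m\in\{0,\dots,g-1\}$, the letters of class $a$ go to lane $\lambda=(a-m)\bmod s$ and take successive listings in slot $m+\lambda$. Each lane serves one class per segment and moves one slot to the right per segment. This is therefore a layout, and its length is $(g/s+1)\sum_an_a|U_a|$.

There are $N/(g\ell)$ frames, and the mean of $\sqrt V$ over them is at most $1/\sqrt H$. The total length is at most
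$$\Big(\frac1s+\frac1g\Big)\Big(\sum_i|U_{\kappa(i)}|+sqN\sqrt{g/H}\Big)+qg^H.$$
Choose $g$ large, then $H$ large, and then let $N\to\infty$. ∎

### 5.3 Choosing the Containers

Let $\mu(q,s)$ be the least $\mu$ for which some family of at most $s$ subsets of $[q]$ has the following property: every nonempty $T\subseteq[q]$ lies in a member of size at most $\mu|T|$. Lemmas 1 and 4 give
$$\alpha(E,s,u)\le\mu(E,s)/s.\tag{4}$$

**Lemma 5.** *We have $\mu(q,s)\le\lceil q/\lfloor\log_2(s+1)\rfloor\rceil$. If $s\to\infty$ and $q/\ln s\to\infty$, then*
$$\mu(q,s)\le(1+o(1))\frac{q}{e\ln s}.$$

*Proof.* Split $[q]$ into $b$ groups of size at most $\lceil q/b\rceil$. A set $T$ meets at most $|T|$ groups. For the first bound, take $b=\lfloor\log_2(s+1)\rfloor$ and use the union of every nonempty collection of groups.

For the second, take
$$b=\big\lceil\min\{\sqrt{q\ln s},\ \ln^2s\}\big\rceil,\qquad L=\ln\frac{s}{2b^2}.$$
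Then $L\sim\ln s$, $L/b\to0$, and $b/q\to0$. For $1\le r\le b$, put $v_r=\min\{b,\ r+\lceil rb/(eL)\rceil\}$.

A random collection of $v_r$ groups includes any $r$ given groups with probability at least $e^{-L}$. This is clear if $v_r=b$. Otherwise the probability is at least
$$\Big(\frac{v_r-r}{b}\Big)^r\ge\Big(\frac r{eL}\Big)^r\ge e^{-L},$$
because $r\ln(eL/r)$ is largest at $r=L$. So $\lceil be^L\rceil$ independent samples all miss the given groups with probability at most $e^{-b}<2^{-b}$. Some choice of samples therefore covers every collection of $r$ groups.

Use the union of each sample as a container. Over all $r$, there are at most $2b^2e^L=s$ containers. A set that meets $r$ groups lies in one of size at most
$$r\Big(2+\frac b{eL}\Big)\Big(\frac qb+1\Big)=\frac{rq}{eL}\Big(1+\frac{2eL}b\Big)\Big(1+\frac bq\Big).\qquad∎$$

## 6 Optimality

We now show that no exact allocation does substantially better. The idea is that a short layout with short intervals would compress its word. A letter could be described by naming its lane, the distance that lane advances, and a few labels on the stretch of tape it crosses. A random word has no such description.

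### 6.1 A Hard Word

**Lemma 6.** *Let $q,s,r,b$ be positive integers with $r,b\le q$, and put $\beta=b/q$. Suppose $\gamma,z>0$ satisfy*
$$\frac{\ln\big(es(1+z/\beta)\big)}r+\gamma\ln\frac e\beta+\ln(z+\beta)<0.\tag{5}$$
*For all large $N$, some word of $N$ letters of size $r$ has no $s$-lane layout with both length at most $\gamma rN$ and span at most $zqN$. Consequently, for every $u$,*
$$\alpha(q+1,s,u)\ge\min\Big\{\frac\gamma u,\ \frac{zq}{sr}\Big\}.\tag{6}$$

*Proof.* Suppose a word has such a layout. Pad its tape to $m=\lceil\gamma rN/b\rceil$ blocks of $b$ positions. For each block, choose a $b$-subset of $[q]$ that contains its labels.

Let $\ell_i$ be the index of the block containing $\max J_i$. Let $\ell_i^-$ be the corresponding index for the previous letter on the same lane. For the first letter of a lane, let $\ell_i^-$ be the block containing $\min J_i$. Put $\Delta_i=\ell_i-\ell_i^-\ge0$. On a lane whose hull has length $y$, these differences sum to at most $y/b+1$. Hence
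$$\sum_i\Delta_i\le K:=\lfloor zN/\beta+s\rfloor.$$

A *description* consists of the $m$ block sets, the lane of each letter, the starting block of each lane, and the numbers $\Delta_i$. The number of descriptions is at most
$$\binom qb^ms^Nm^s\binom{N+K}N\le\Big(\frac e\beta\Big)^{bm}m^s\big(es(1+K/N)\big)^N.$$
For each $i$, a description determines the union of the block sets from $\ell_i^-$ to $\ell_i$. This union has at most $(\Delta_i+1)b$ elements and must contain $T_i$.

Now choose the letters independently and uniformly among the $r$-subsets of $[q]$. A letter lies in a fixed set $Z$ with probability at most $(|Z|/q)^r$. By the AM–GM inequality, a fixed description fits the word with probability at most
$$\prod_i\big((\Delta_i+1)\beta\big)^r\le\big(\beta(1+K/N)\big)^{rN}.$$
Multiply the last two bounds, take the logarithm, and divide by $rN$. As $N\to\infty$, the result tends to the left side of (5). For large $N$, some word $w$ therefore fits no description.

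For (6), take an exact allocation of $B(w)$ with $u'\le u$ copies and $C$ regOps. Lemma 2 gives a layout of $w^{u'}$ of length at most $C$. Its restriction to some copy of $w$ has span at most $sC/u'$. So $C>\gamma rN$ or $sC/u'>zqN$. The rate is $C/(u'rN)$, and (6) follows. ∎

### 6.2 The Tradeoff

**Theorem 7 (Semaphore–ALU tradeoff).** *Let $E,s\ge2$ and $1\le u\le s$, and put $A=E/(e\,s\ln s)$. In the model of §3,*
$$\alpha(E,s,u)=\Theta\big(\operatorname{median}\{1/s,\ A,\ 1/u\}\big)$$
*with absolute constants. Moreover:*

1. *if $s\ge2^E-1$, then $\alpha=1/s$;*
2. *if $sA\to\infty$ and $uA\to0$, then $\alpha=(1+o(1))A$;*
3. *if $uA\to\infty$, then $\alpha=(1-o(1))/u$.*

*Proof.* Lemma 3, inequality (4), and Lemma 5 give all the upper bounds. Note that the hypotheses of item 2 force $s\to\infty$ and $E/\ln s\to\infty$. Lemma 2 and (1) give $\alpha\ge1/s$, which proves item 1. For the other lower bounds we apply Lemma 6 with $q=E-1$.

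*Order of magnitude.* Let $r=\lceil\ln(2es)\rceil$, so that $r\le5\ln s$. If $q<\max\{100,r\}$, then $A=O(1/s)$ and the bound $\alpha\ge1/s$ suffices.

Otherwise take $b=\lceil q/100\rceil$, $z=\beta$, and $\gamma=1/4$. Then $1/100\le\beta\le1/50$, and the left side of (5) is at most $1+\frac14\ln(100e)-\ln25<0$. So
$$\alpha\ge\min\Big\{\frac1{4u},\ \frac q{500\,s\ln s}\Big\}.$$
Together with $\alpha\ge1/s$, this gives the median up to a constant.

*Item 2.* Fix a small $\eta>0$ and take
$$r=\lceil\ln s\rceil,\qquad b=\lceil\eta q\rceil,\qquad z=\frac1e-2\eta,\qquad\gamma=\frac\eta{\ln(e/\eta)}.$$
Eventually $r\le q$, and $\beta\to\eta$. The left side of (5) tends to $\eta+\ln(1-e\eta)<0$. Since $uA\to0$, the minimum in (6) is eventually its second term, which equals $(1-2e\eta+o(1))A$. Let $\eta\to0$.

*Item 3.* Here $q/\ln s\to\infty$, because $u\le s$. Fix $0<\gamma<1$, and take $r=\lceil\ln(2es)\rceil$, $b=\lceil\eta q\rceil$, and $z=\beta$. The left side of (5) is at most
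$$1+\gamma+\ln2-(1-\gamma)\ln(1/\beta),$$
which is eventually negative if $\eta$ is a small enough constant. The second term of (6) is $\Omega(\eta A)$, so it eventually exceeds $1/u$. Hence $\alpha\ge\gamma/u$. Let $\gamma\to1$. ∎

If $sA\to0$, then item 1 eventually applies. The leading constant is therefore left undetermined only when $A$ is within a constant factor of $1/s$ or $1/u$.

## 7 Resource Tradeoffs

### 7.1 Bounded Register Files

The rotating and per-copy allocations keep many thresholds in registers at once. This is necessary.

**Theorem 8.** *For all $E\ge2$ and $s,R\ge1$, there are arbitrarily large broadcast kernels with $E$ engines on which every exact allocation with $s$ semaphores and $R$ registers per engine has rate*
$$\Omega\Big(\min\Big\{1,\ \frac E{s\ln2R}\Big\}\Big),$$
*whatever its unroll factor. The implied constant is absolute.*

*Proof.* Let $q=E-1$ and $r=\lceil2\ln(225R)\rceil$. If $q<\max\{100,r\}$, the bound $1/s$ from Lemma 2 and (1) suffices. Otherwise put $b=\lceil q/100\rceil$, $\beta=b/q$, and $n=\lceil8qR/r\rceil$. Then $8qR\le rn\le9qR$.

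We claim that some word $v$ of $n$ letters of size $r$ has no layout with length at most $rn/4$ and $\sum_i|J_i|\le bn$. Such a tape fits in $m=\lceil rn/(4b)\rceil$ blocks of length $b$, where $m\le225R$ and $bm\le0.26\,rn$. Describe the layout by its block sets, as in Lemma 6, and by the first and last block of each $J_i$. An interval $J_i$ meets at most $|J_i|/b+2$ blocks, hence at most three on average. A random word fits some such description with probability at most
$$(e/\beta)^{bm}\,m^{2n}\,(3\beta)^{rn}\le\exp\big(rn\,(0.26\ln(100e)+1+\ln0.06)\big)<1.$$
This proves the claim.

Take an exact allocation of $B(v^M)$ with $u$ copies and $C$ regOps, and apply Lemma 2. For each of the $Mu$ occurrences $o$ of $v$, let $S_o$ be the sum of $|J_i|$ over its letters. Let $C_o$ count the regOps that lie, on a consumer engine, between the first and last instruction of that occurrence. Then $\sum_oC_o\le C$ and $\sum_oS_o\le sC$.

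A wait in $o$ is supplied by one of these $C_o$ regOps, or by the last write to its register before the occurrence. There are at most $qR\le rn/8$ writes of the second kind. Deleting all other positions leaves a layout of $v$. By the claim, $C_o>rn/8$ or $S_o>bn$. Thus
$$2C\ge\sum_o\Big(C_o+\frac{S_o}s\Big)\ge Mu\min\Big\{\frac{rn}8,\ \frac{qn}{100s}\Big\}.$$
The rate $C/(uMrn)$ is at least $\min\{1/16,\ q/(200sr)\}$. ∎

For $R\ge E$, the worst-case rate of round-robin on long bodies is therefore within a factor $O(\ln R)$ of optimal, even against allocations that unroll freely.

### 7.2 Other Semaphore Updates

Decrements, resets, and timestamps do not change the order of the tradeoff.

**Proposition 9.** *Allow arbitrary initial semaphore values, and let an update be any function of the semaphore's old value and the updating engine's registers at issue. Theorem 7 still holds, except that the lower bound in item 3 becomes $(1-o(1))/(2u)$.*

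*Proof.* Take an exact allocation of $B(w)$ with $u'\le u$ copies and $C$ regOps, and use the runs of Lemma 2. Each consumer again waits on the semaphore that its producer updates. That semaphore is below the threshold just before the target retires. It stays at or above the threshold afterwards, because the consumer may delay its issue. So on each semaphore, later targets have strictly larger thresholds. In particular, each threshold in an unrolled iteration $t\ge2$ was written in iteration $t-1$ or $t$.

Sort by value the distinct pairs (threshold, engine) used in iterations $2,\dots,n+1$. They form the tape of an $s$-lane layout of $w^{u'n}$ of length at most $(n+1)C$. Letting $n\to\infty$ in (1) shows that the rate is at least $1/s$.

Some copy of $w$ has span at most $s(n+1)C/(u'n)$, and it uses at most $2C$ positions. Delete the other positions. For the word of Lemma 6, letting $n\to\infty$ gives (6) with $\gamma/(2u)$ in place of $\gamma/u$. The parameter choices in Theorem 7 now apply unchanged. ∎

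### 7.3 Optimizing a Given Kernel

Sung et al. report that choosing semaphores and registers by hand is laborious. The underlying optimization problem is hard as well.

**Theorem 10.** *Without unrolling, minimizing the number of regOps in the body of an exact allocation is NP-hard, even for broadcast kernels with $E=3$ and $s=2$.*

*Proof.* A *shuffle square* is a string that can be partitioned into two identical subsequences. Bulteau and Vialette [4] proved that recognizing shuffle squares over a binary alphabet is NP-hard.

Read a binary string of length $2n$ as a word $w$ of singletons. If it is a shuffle square, the common subsequence is a tape of length $n$. Conversely, in a two-lane layout of length at most $n$, each lane holds exactly $n$ letters and spells out the tape. So $w$ is a shuffle square exactly when $\tau_2(w)\le n$. Now apply Lemmas 1 and 2. ∎

## 8 Threats to Validity

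**Hardware model.** The lower bounds assume that a wait reads one fixed register or immediate, that an operation writes one register, and that only regOps are inserted. Hardware that could wait on a register *plus* an immediate would escape them, since one addition per pair of engines per iteration would then suffice. Allocations that over-synchronize are also outside our results.

**Arithmetic.** Our constructions use constant increments, which the hardware description in [1] allows. Their verified allocation uses increments of one, and we do not claim our upper bounds under that restriction. We use signed registers and ignore overflow.

**Worst case.** The rate $\alpha$ concerns long bodies with adversarial dependencies. The error term in Lemma 4 decays slowly, so rotation mainly shows that the lower bound is sharp. Round-robin is the practical candidate. Our lower bounds also apply to any larger program class that contains single loops, but our upper bounds are proved for one loop.

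**Validation.** We count operations, some of which may hide behind datapath work. We have not measured latency, and the proofs are not mechanized.

## 9 Related Work

**Accelerator synchronization.** The execution model, the exactness requirement, and the question of trading semaphores for arithmetic come from Sung et al. [1]. Their manual baseline already shares threshold registers. AccelSync [11] verifies synchronization within accelerator kernels and across rewrites. We know of no earlier lower bound on threshold arithmetic.

**Loop optimization.** Removing implied synchronization, as in Lemma 1, goes back to Midkiff and Padua [6]. Unnikrishnan et al. [10] bound the number of synchronization variables in DOACROSS loops by folding dependencies. Maintaining a threshold with one addition is strength reduction [7]. The per-copy allocation resembles Lam's modulo variable expansion [8].

**Twins in words.** The closest mathematical work is that of Axenovich, Person, and Puzynina [2]. They prove that a string of length $n$ over at most $k$ symbols contains $k$ disjoint identical subsequences covering $n-o(n)$ positions. They use random strings to obtain limits for larger alphabets, and Bukh and Zhou [3] improve those bounds. We take the staggering, the variance argument, and the use of random words from this line of work. In our problem the letters are sets and occupy intervals of a shared tape, which is where the logarithm and the constant $e$ arise. The sampling in Lemma 5 is the standard random construction of covering designs [9]. Theorem 10 rests on [4], which strengthened the hardness result of Buss and Soltys [5].

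## 10 Conclusion

We reduced the ALU cost of exact loop synchronization to a packing problem on words and solved its worst case up to constant factors. For long bodies with unlimited registers, the cost per dependency has the order of the median of $1/s$, $E/(e\,s\ln s)$, and $1/u$, with the leading constant exact away from the two crossovers. With a bounded register file, round-robin is optimal up to a logarithm of its size. The constants at the crossovers and the exact dependence on the number of registers remain open.
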